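# Discovering Treatment Effect Modifiers That Act Only on the Dependence between Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature can change the joint distribution of the potential outcomes without changing the distribution of any one of them. Such features are the counterexamples to the selection method of Chikahara, Yamada and Kashima (2022). We show that the remaining features can expose them, and we determine how predictive those features must be. In nonparametric regression models with Gaussian noise, the threshold is $\sum_a R_a^2=1$, for any number of treatment arms. Here $R_a^2$ is the fraction of variance explained in arm $a$ when the regression function is normally distributed, and a Lipschitz version of this fraction otherwise. Above the threshold, the data can prove that such a feature modifies the joint distribution. At or below it, the data are reproduced exactly by a model whose potential outcomes are mutually independent given the feature. This holds however the regression functions of different arms depend on one another. The proof rests on a new decoupling theorem for Brownian motions. For two arms, we also give a sharp threshold without Gaussian assumptions and a finite-sample test that attains both thresholds.

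## 1 Introduction

Chikahara et al. (2022) seek the features $X_m$ that influence the joint distribution $\mathrm P(Y^0,Y^1\mid X_m)$ of the potential outcomes. This distribution is not identified, so they look for variation in the discrepancy between its two marginals. Their Appendix B exhibits a feature that escapes this approach: it changes the covariance of the potential outcomes, and hence the treatment effect variance, but neither marginal. They suggest that bounds obtained under additional assumptions might handle such features.

Their method uses the remaining features $\mathbf X_{-m}$ to remove confounding and then averages them out. However, these features also predict the outcomes, and so they constrain how the outcomes can be coupled. This raises a question: *how predictive must the other features be before the data can expose such a counterexample?*

If everything is jointly Gaussian given $X_m$, the answer is an exercise in completing a covariance matrix. In general, the data impose infinitely many constraints on the joint distribution. One might expect a nonlinear relation between the regression functions to be easier to expose than a linear one. We prove that, in a broad class of models, it never lowers the threshold.

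This paper makes **three contributions**:

- We establish the sharp threshold $\sum_aR_a^2=1$ for any number of arms. For two arms, we also find how much dependence the data can force above it (Section 3.1).
- We prove a decoupling theorem: suitably coupled Gaussian noises make arbitrarily dependent signals exactly independent, at the optimal noise level (Section 3.2).
- For two arms, we derive a sharp likelihood-ratio threshold for arbitrary outcomes (Section 3.3) and a test that attains both thresholds (Section 3.4).

## 2 Preliminaries

### 2.1 Problem Setup

We observe i.i.d. copies of $(A,\mathbf X,Y)$, with treatment $A\in\{0,\dots,K-1\}$, pretreatment features $\mathbf X$, and outcome $Y=Y^A$. Chikahara et al. take $K=2$. We assume conditional ignorability and positivity, so the law of $(\mathbf X,Y^a)$ is identified for each $a$.

A *compatible model* is a law of $(\mathbf X,Y^0,\dots,Y^{K-1})$ with these identified marginals. If $A$ is drawn from the propensity score, every compatible model generates the same observed distribution.

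**Definition 1.** Feature $X_m$ is

- *silent* if it is independent of each $Y^a$ separately;
- a *joint modifier* if it is not independent of the vector $(Y^0,\dots,Y^{K-1})$;
- *certified* if it is a joint modifier in every compatible model.

Suppose that $X_m$ is not certified. Then any level-$\alpha$ test of the hypothesis "$X_m$ is not a joint modifier" rejects with probability at most $\alpha$, at every sample size.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $C_\rho$ for the Gaussian copula with correlation $\rho$.

### 2.2 Weakness of Marginal-based Approaches

The importance measure of Chikahara et al. is
$$I_m=\operatorname{Var}\big[\mathrm{MMD}^2\big(\mathrm P(Y^0\mid X_m),\mathrm P(Y^1\mid X_m)\big)\big],$$
where MMD is the maximum mean discrepancy. For a silent feature, $I_m=0$, and the same is true for every other discrepancy. Nevertheless, a silent feature can be certified.

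**Example 1.** Let $X_1$ be a uniform sign and $X_2$ an independent standard normal variable. For $R_0,R_1\in(0,1)$, let
$$Y^0\mid\mathbf X\sim\mathcal N(R_0X_2,\,1-R_0^2),\qquad Y^1\mid\mathbf X\sim\mathcal N(R_1X_1X_2,\,1-R_1^2).$$
Given $X_1$, both outcomes are standard normal, so $X_1$ is silent. The Cauchy–Schwarz inequality, applied conditionally on $\mathbf X$, shows that every compatible model satisfies
$$x\operatorname{Cov}[Y^0,Y^1\mid X_1=x]\ \ge\ R_0R_1-\sqrt{(1-R_0^2)(1-R_1^2)},\qquad x=\pm1. \tag{1}$$
If $R_0^2+R_1^2>1$, the right side is positive. The data then prove that $X_1$ changes the treatment effect variance.

Here $X_1$ enters the regression of $Y^1$ for every $R_1>0$. That alone does not certify it, because the unobserved dependence between the noises may cancel its influence on $\mathrm P(Y^0,Y^1\mid X_1)$.

## 3 Main Results

### 3.1 Threshold for Certification

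Call a distribution on $\mathbb R$ *$s$-regular* if it is the law of an $s$-Lipschitz function of a standard Gaussian vector of some dimension.

**Assumption 1.** For each arm $a$, there are $s_a,\sigma_a>0$ such that $Y^a\mid\mathbf X\sim\mathcal N(f_a(\mathbf X),\sigma_a^2)$ and the law of $f_a(\mathbf X)$ given $X_m=x$ is $s_a$-regular for almost every $x$.

Put $R_a^2=s_a^2/(s_a^2+\sigma_a^2)$. The assumption covers two main cases.

- Each $f_a(\mathbf X)$ is normal given $X_m$, with variance $s_a^2$. Then $R_a^2$ is the ordinary partial $R^2$ of $\mathbf X_{-m}$.
- Given $X_m$, the other features are standard Gaussian, in any dimension, and $f_a$ is $s_a$-Lipschitz in them.

Nothing is assumed about the *joint* law of the signals $f_0(\mathbf X),\dots,f_{K-1}(\mathbf X)$.

**Theorem 1.**

1. *If Assumption 1 holds with $\sum_aR_a^2\le1$, then in some compatible model $Y^0,\dots,Y^{K-1}$ are mutually independent given $X_m$. In particular, if $X_m$ is silent, it is not certified.*
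2. *For any $R_0,\dots,R_{K-1}\in(0,1)$ with $\sum_aR_a^2>1$, some distribution satisfies Assumption 1 with these values and has $X_m$ silent and certified.*
3. *If Assumption 1 holds with $K=2$, then in some compatible model the copula of $(Y^0,Y^1)$ given $X_m=x$ lies between $C_{-\rho_*}$ and $C_{\rho_*}$ for almost every $x$, where*
$$\rho_*=\Big(R_0R_1-\sqrt{(1-R_0^2)(1-R_1^2)}\Big)_+.$$
*The value $\rho_*$ cannot be reduced.*

Appendix B contains the proof. Part 1 does not require $X_m$ to be silent. Thus, up to the threshold, the data cannot show that the feature affects the copula of the potential outcomes at all. Independence survives separate transformations of the outcomes, so part 1 also covers probit, ordered probit, censored and log-normal outcomes.

### 3.2 Decoupling by Gaussian Noise

To prove part 1, we must couple the noises so that they cancel all dependence between the signals. A fixed noise covariance cannot do this in general. For marginally normal signals the target law is jointly Gaussian, so Cramér's decomposition theorem would force the signals to be jointly Gaussian too. The coupling must therefore depend on the signals, while each noise alone remains independent of them.

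**Theorem 2.** *Let $U\in\mathbb R^k$ have independent $s$-regular coordinates. Let $V\in\mathbb R$ be $\tilde s$-regular and arbitrarily dependent on $U$. On an extension of the probability space, there are $G\sim\mathcal N(0,\mathrm{Id}_k)$ and $\tilde G\sim\mathcal N(0,1)$, each independent of $(U,V)$, such that $Y=U+G$ and $Z=V+\tilde G$ satisfy*
$$\mathrm P(Y\in S,\ Z\le z)\le C_{\rho_*}\big(\mathrm P(Y\in S),\mathrm P(Z\le z)\big),\qquad \rho_*=\frac{(s\tilde s-1)_+}{\sqrt{(s^2+1)(\tilde s^2+1)}}, \tag{2}$$
*for all Borel $S$ and all $z$. In particular, $Y$ and $Z$ are independent if $s\tilde s\le1$.*

The last claim follows by applying (2) to $S$ and its complement.

The proof, in Appendix A, adds the noises gradually as Brownian motions. At each moment, it correlates them along the gradient in $y$ of $\mathrm P(Z_t\le z\mid Y_t=y)$, which flattens this conditional distribution function. Gaussian isoperimetry then shows that the jointly Gaussian, perfectly correlated pair is the slowest to decouple.

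### 3.3 Threshold without Gaussian Assumptions

Let $K=2$, and let $Y^a\mid\mathbf X$ have density $p_a$ with respect to some $\sigma$-finite measure. We now measure predictive strength by constants $\Gamma_a\ge1$ such that
$$p_a(y\mid\mathbf x)\le\Gamma_a\,p_a(y\mid\mathbf x')\qquad\text{for all }y,\text{ whenever }x_m=x_m'. \tag{3}$$

**Theorem 3.** *If (3) holds and $(\Gamma_0-1)(\Gamma_1-1)\le4$, then $Y^0$ and $Y^1$ are independent given $X_m$ in some compatible model. If $(\Gamma_0-1)(\Gamma_1-1)>4$, some distribution with binary outcomes satisfies (3) and has $X_m$ silent and certified.*

Appendix C contains the proof. When $\Gamma_0=\Gamma_1$, the critical risk ratio is $3$.

### 3.4 A Test That Attains the Thresholds

Let $K=2$, with known propensity score $\mathrm e(\mathbf X)\in[\eta,1-\eta]$. Let $w^0=(1-A)/(1-\mathrm e(\mathbf X))$ and $w^1=A/\mathrm e(\mathbf X)$ be the inverse probability weights.

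Choose a split $g(X_m)\in\{-1,1\}$ that takes both values with positive probability, and functions $h,b_0,b_1$ with values in $[-1,1]$. These may be learned from a separate sample. Define
$$T=h(\mathbf X)\big[w^0b_0(Y)+g(X_m)\,w^1b_1(Y)\big],\qquad S_m=\mathbb E[T\mid g=1]+\mathbb E[T\mid g=-1].$$
Let $\widehat S_m$ be the sum of the two sample means, and let $n_+,n_-$ be the group sizes.

**Proposition 1.** *If $X_m$ is not a joint modifier, then $S_m\le2$. The test that rejects when $n_+n_->0$ and*
$$\widehat S_m>2+\eta^{-1}\sqrt{2\,(n_+^{-1}+n_-^{-1})\log(1/\alpha)}$$
*has level $\alpha$, and its power tends to one whenever $S_m>2$. For suitable $g,h,b_0,b_1$, we have $S_m>2$ in Example 1 whenever $R_0^2+R_1^2>1$, and also in the example of Theorem 3.*

Appendix C contains the proof. The level requires no outcome model. The bound $S_m\le2$ is the inequality of Clauser et al. (1969), with the feature and the treatment as the two measurement settings.

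## 4 Worked Examples

**The original counterexamples.** In the LinCovar and NonlinCovar designs of Chikahara et al., both regression functions are constant. Assumption 1 therefore holds with arbitrarily small $R_a$. No valid test has power above its level on these designs, so the low true positive rates reported there are unavoidable.

**Regularity is needed.** Let $X_1$ be a uniform sign. Independently, let $X_2$ equal $M$ and $-M$ with probability $M^{-3}$ each, and $0$ otherwise. Take $f_0=X_2$, $f_1=X_1X_2$ and unit Gaussian noise. Then $X_1$ is silent, and the ordinary $R^2$ is at most $2/M$.

In every compatible model, the event $\{Y^0>M/2,\ Y^1>M/2\}$ has probability at least $M^{-3}(1-2\Phi(-M/2))$ given $X_1=1$. Given $X_1=-1$, it has probability at most $\Phi(-M/2)$. Hence $X_1$ is certified for large $M$, and a variance bound cannot replace regularity.

**A modifier can exist without being identifiable.** Fix $0<R^2\le1/2$. Let $X_1$ be a uniform sign and $X_3$ an independent standard normal variable. Put $X_2=-X_1$ if $|X_3|>1/R$, and $X_2=X_1$ otherwise. Take $f_0=RX_3$, $f_1=RX_1X_3$ and $\sigma_a^2=1-R^2$.

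Given either $X_1$ or $X_2$, each signal is $\mathcal N(0,R^2)$, although the signals are not jointly Gaussian given $X_2$. Both features are silent, and by Theorem 1 neither is certified. Yet every compatible model satisfies
$$\mathbb E[(X_1-X_2)Y^0Y^1]\ \ge\ 2\,\mathbb E\big[(R^2X_3^2-1+R^2)\,\mathbf 1\{|X_3|>1/R\}\big]>0.$$
The left side would vanish if neither feature were a joint modifier. So the data prove that one of the two is a joint modifier, but cannot say which. The model in Theorem 1 must therefore be allowed to depend on $m$.

## 5 Related Work

**Distributional effects.** The kernel methods of Park et al. (2021), Chikahara et al. (2022), and Jain and Luedtke (2026) compare identified conditional marginals. They do not address the dependence between potential outcomes.

**Covariate-assisted bounds.** Bounds such as (1), and the jointly Gaussian calculation, are classical (Kadane, 1978; Gadbury and Iyer, 2000). Fan et al. (2017), Ji et al. (2023), and Sun and Zhang (2026) bound functionals of the joint distribution using covariates. Proposition 1 is an instance of the dual bounds of Ji et al. These works evaluate a chosen functional for a given observed distribution. Theorem 1 supplies one model that satisfies all such bounds simultaneously, for every member of a nonparametric class.

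**Independent signals about a common state.** He et al. (2021) study how informative mutually independent signals can be. They describe the frontier explicitly for two signals and a binary state, and through sets of uniqueness more generally. Theorems 1 and 3 give sharp sufficient conditions for feasibility in this problem, with an arbitrary state $\mathbf X_{-m}$.

**Coupled Gaussian noise.** D'Ariano et al. (2007) decorrelate Gaussian quantum states by adding correlated Gaussian noise. Song (2026) and Hua et al. (2026) use adaptively coupled Brownian motions to write random vectors as sums of Gaussians, and we borrow the idea of adaptive coupling from them. Their results prescribe the law of a sum, whereas Theorem 2 prescribes a joint law. Our use of $C_\rho$ follows the noise stability theory of Borell (1985) and Mossel and Neeman (2015). The comparison argument is in the tradition of Talenti (1976).

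**Bell inequalities.** Fine (1982) related these inequalities to the existence of joint distributions, and Robins et al. (2015) related them to causal interaction. The two-arm threshold has the same form as the joint measurability condition of Busch (1986).

## 6 Conclusion

A feature that acts only on the dependence between potential outcomes can be discovered without assumptions on their coupling. Under Assumption 1, this requires $\sum_aR_a^2>1$, and the constant is optimal. Our thresholds are sharp over classes of distributions. Above them, whether a particular feature is certified still depends on the particular distribution.

## Appendix A: Proof of Theorem 2

Let $\gamma$ be the standard Gaussian measure, and put $\mathcal I=\varphi\circ\Phi^{-1}$. We use three published results.

**(F1) Gaussian isoperimetry** (see Bobkov, 1997). The $h$-neighborhood of a set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+h)$. For $\psi\in H^1(\gamma)$ with values in $[0,1]$,
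$$\mathcal I\Big(\int\psi\,d\gamma\Big)\le\int\mathcal I(\psi)\,d\gamma+\int|\nabla\psi|\,d\gamma.$$

**(F2) Monotone evolution equations** (Lions, 1969, Chapter 2; Liu and Röckner, 2015, Theorem 4.2.4). Let $\mathsf V\subset\mathsf H\subset\mathsf V^*$ be a Gelfand triple of separable Hilbert spaces. Let $\mathcal A(t):\mathsf V\to\mathsf V^*$ be measurable in $t$, hemicontinuous and monotone, with
$$\|\mathcal A(t)u\|_{\mathsf V^*}\le C(1+\|u\|_{\mathsf V}),\qquad\langle\mathcal A(t)u,u\rangle\ge C^{-1}\|u\|_{\mathsf V}^2-C(1+\|u\|_{\mathsf H}^2).$$
On a bounded time interval, and for any initial value in $\mathsf H$, the equation $u_t+\mathcal A(t)u=0$ has a solution $u\in L^2(\mathsf V)\cap C(\mathsf H)$ with $u_t\in L^2(\mathsf V^*)$.

**(F3) Superposition** (Figalli, 2008, Theorem 2.6; Trevisan, 2016, Theorem 2.5). Suppose that a weakly continuous curve of probability measures solves a Fokker–Planck equation in distributions, with bounded Borel coefficients and positive semidefinite diffusion matrix. Then it is the curve of marginals of a solution to the corresponding martingale problem.

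### A.1 Gaussian Coordinates

By increasing $\tilde s$, we may assume $s\tilde s\ge1$. Fix $t_0\in(0,1)$. For $t\in[t_0,1]$, put $c=(s^2+t)^{-1/2}$ and $\tilde c=(\tilde s^2+t)^{-1/2}$.

Let $F(t,\cdot)$ be the distribution function of $V$ plus independent $\mathcal N(0,t)$ noise, and let $\zeta=\Phi^{-1}(F)$. Then
$$\zeta_t=\tfrac12(\zeta_{zz}-\zeta\zeta_z^2),\qquad \tilde c\le\zeta_z\le t^{-1/2}. \tag{4}$$
The identity is the heat equation for $F$. The lower bound follows from (F1), because $F(t,\cdot)$ is the distribution function of a $(1/\tilde c)$-regular law. The upper bound follows from the concavity of $\mathcal I$:
$$F_z=t^{-1/2}\,\mathbb E\,\mathcal I\big(\Phi((z-V)/\sqrt t)\big)\le t^{-1/2}\mathcal I(F).$$

Define $\zeta^i$ from $U_i$ in the same way, and change coordinates by $\xi_i=\zeta^i(t,y_i)$. Let $D(t,\xi)$ be the diagonal matrix with entries $\partial_{y_i}\zeta^i\in[c,t_0^{-1/2}]$. Write $\nabla=\nabla_\xi$ and $\operatorname{div}_\gamma w=\operatorname{div}w-\xi\cdot w$. If $g(t,y,z)=\hat g(t,\xi,z)$, the chain rule and the identity in (4) give
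$$\nabla_yg=D\nabla\hat g,\qquad g_t+\tfrac12\Delta_yg=\hat g_t+\tfrac12\operatorname{div}_\gamma(D^2\nabla\hat g). \tag{5}$$

Obtain $(Y_{t_0},Z_{t_0})$ by adding independent $\mathcal N(0,t_0)$ noises to all coordinates of $(U,V)$. In the coordinates $\xi$, the vector $Y_{t_0}$ has law $\gamma$. Let $q_0(\xi,\cdot)$ be the conditional distribution function of $Z_{t_0}$ given $\xi$.

### A.2 The Decoupling Equation

Fix $\epsilon\in(0,\frac12)$. For $p\in\mathbb R^k$ and $v\in\mathbb R$, define
$$\beta(p)=\frac{(1-\epsilon)p}{\max(\epsilon,|p|)},\qquad J(p,v)=\big(\tfrac12p+v_+\beta(p),\ \tfrac12v\big).$$
The map $\beta$ is the gradient of a convex function, and $|\beta|\le1-\epsilon$. Hence
$$\begin{aligned}
\big(J(p,v)-J(p',v')\big)\cdot(p-p',v-v')&\ge\tfrac12|p-p'|^2+\tfrac12|v-v'|^2-(1-\epsilon)|p-p'||v-v'|\\
&\ge\tfrac\epsilon2\big(|p-p'|^2+|v-v'|^2\big).
\end{aligned} \tag{6}$$

Let $\mathsf H=L^2(\gamma\otimes dz)$ and $\mathsf V=H^1(\gamma\otimes dz)$. We seek $q=F+u$ with $q(t_0)=q_0$ and
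$$\langle q_t,\psi\rangle+\iint J(D\nabla q,q_z)\cdot(D\nabla\psi,\psi_z)\,d\gamma\,dz=0\qquad(\psi\in\mathsf V). \tag{7}$$
The initial value of $u$ lies in $\mathsf H$, since $\|q_0-F\|_{\mathsf H}^2\le\int F(1-F)\,dz<\infty$. The functions $F_z$ and $F_t$ are bounded in $L^2(dz)$, and $J$ is continuous with linear growth. Together with (6) and the bounds on $D$, this verifies the hypotheses of (F2) for $u$. So a solution exists, and it has three properties.

*It is a conditional distribution function.* For $h>0$, the shift $q^h(t,\xi,z)=q(t,\xi,z+h)$ also solves (7). Test the difference of the two equations against $(q-q^h)_+$. By (6), $\|(q-q^h)_+\|_{\mathsf H}$ is nonincreasing, and it is initially zero. Thus $q$ is nondecreasing in $z$. For almost every $\xi$ we have $q-F\in L^2(dz)$, so the limits of $q$ at $\mp\infty$ are $0$ and $1$. We take its right-continuous version.

*Its mean is $F$.* Testing against functions of $z$ alone shows that $\int u\,d\gamma$ solves the heat equation with zero initial value. Hence $\int q\,d\gamma=F$.

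*It is continuous into $L^1(\gamma)$.* The first two properties give
$$\|q(t,\cdot,z)-q(t,\cdot,z')\|_{L^1(\gamma)}=|F(t,z)-F(t,z')|.$$
Since also $u\in C(\mathsf H)$, the map $(t,z)\mapsto q(t,\cdot,z)\in L^1(\gamma)$ is continuous.

### A.3 From the Equation to a Coupling

Let $\pi_t$ be the law $\gamma(d\xi)\,q(t,\xi,dz)$ written in the coordinates $(y,z)$. This curve is weakly continuous. Let $r(t,y,z)$ be a Borel version of $\beta(D\nabla q)$ with $|r|\le1$.

For a smooth $g$ with compact support in $(t_0,1)\times\mathbb R^{k+1}$, take $\psi=\hat g_z$ in (7). Integration by parts and (5) yield
$$\int_{t_0}^1\!\int\big(g_t+\tfrac12\Delta_yg+r\cdot\nabla_yg_z+\tfrac12g_{zz}\big)\,d\pi_t\,dt=0.$$
This is a Fokker–Planck equation with zero drift and diffusion matrix $\begin{pmatrix}\mathrm{Id}&r\\r^\top&1\end{pmatrix}\succeq0$. By (F3), it is realized by a process $(Y_t,Z_t)$ with marginals $\pi_t$.

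By Lévy's characterization, each of $Y_t-Y_{t_0}$ and $Z_t-Z_{t_0}$ is a Brownian motion in the joint filtration. Each is therefore independent of $(Y_{t_0},Z_{t_0})$. Generate the process conditionally independently of $(U,V)$ given its starting point. Then $Y_1-U$ and $Z_1-V$ are standard Gaussian, and each is independent of $(U,V)$.

### A.4 A Differential Inequality

Let $\phi(x)=\int_{-\infty}^x\Phi(v/\epsilon)\,dv$. Then $x_+\le\phi(x)\le x_++\epsilon$ and $\mathcal I(\phi')=\epsilon\phi''$. Define
$$Q(t,z,\lambda)=\int\phi\big(q(t,\xi,z)-\lambda\big)\,\gamma(d\xi).$$
By A.2, $Q$ and its $\lambda$-derivatives are continuous.

Test (7) against $\chi(t,z)\phi'(q-\lambda)$, where $\chi$ is smooth and compactly supported. The weak chain rule gives, in distributions,
$$Q_t-\tfrac12Q_{zz}=-\int\phi''(q-\lambda)\,J(p,v)\cdot(p,v)\,d\gamma,\qquad p=D\nabla q,\quad v=q_z\ge0.$$
We have $\beta(p)\cdot p\ge(1-\epsilon)|p|-\epsilon$. So for every constant $b\ge0$,
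$$J(p,v)\cdot(p,v)\ge\frac{1-\epsilon}2(|p|+v)^2-\epsilon(|p|+v)\ge b(|p|+v)-\frac{(b+\epsilon)^2}{2(1-\epsilon)}.$$
Moreover, $\int\phi''\,d\gamma=Q_{\lambda\lambda}$ and $\int\phi''v\,d\gamma=-Q_{z\lambda}$. Applying (F1) to $\phi'(q-\lambda)$ gives
$$\int\phi''|p|\,d\gamma\ge c\int|\nabla\phi'(q-\lambda)|\,d\gamma\ge c\,\big[\mathcal I(-Q_\lambda)-\epsilon Q_{\lambda\lambda}\big].$$

Put $\mathcal M_b=\partial_t-\frac12\partial_{zz}-b\,\partial_{z\lambda}-\frac12b^2\partial_{\lambda\lambda}$. Combining these estimates, for every constant $b\in[0,b_{\max}]$ we obtain
$$\mathcal M_bQ+bc\,\mathcal I(-Q_\lambda)\le L\epsilon\,Q_{\lambda\lambda} \tag{8}$$
in distributions. The constant $L$ depends only on $t_0$ and $b_{\max}$.

### A.5 The Gaussian Barrier

Let $\rho(t)=(s\tilde s+t_0-t)\,c\tilde c$. It is decreasing, takes values in $(0,1)$ on $[t_0,1]$, and satisfies
$$\dot\rho=-c\tilde c-\tfrac\rho2(c^2+\tilde c^2). \tag{9}$$
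Define
$$B(\rho,\zeta,\lambda)=\max_{\alpha\in[0,1]}\big[C_\rho(\alpha,\Phi(\zeta))-\lambda\alpha\big],\qquad\bar Q(t,z,\lambda)=B(\rho(t),\zeta(t,z),\lambda).$$

For $\lambda\in(0,1)$, write $\kappa=\sqrt{1-\rho^2}$, $\ell=\Phi^{-1}(\lambda)$ and $j=\kappa/\varphi(\ell)$. At $\alpha=\Phi(x)$, we have $\partial_\alpha C_\rho=\Phi((\zeta-\rho x)/\kappa)$. The maximum is therefore attained at $x_*=(\zeta-\kappa\ell)/\rho$.

Let $w=\varphi(x_*)/j$, which is the bivariate normal density with correlation $\rho$ at $(x_*,\zeta)$. The envelope theorem gives
$$B_\rho=w,\qquad B_\lambda=-\Phi(x_*),\qquad B_\zeta=\varphi(\zeta)\,\Phi\big((x_*-\rho\zeta)/\kappa\big).$$
Consequently,
$$\mathcal I(-B_\lambda)=wj,\qquad B_{\lambda\lambda}=\frac{wj^2}\rho,\qquad B_{\lambda\zeta}=-\frac{wj}\rho,\qquad B_{\zeta\zeta}+\zeta B_\zeta=\frac{w\kappa^2}\rho.$$

At a given point $(t,z,\lambda)$, choose
$$b=(\zeta_z+c\rho)/j\ \le\ b_{\max}:=2\big[t_0(1-\rho(t_0)^2)\big]^{-1/2}. \tag{10}$$
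Using (4), we find at that point
$$\begin{aligned}
\mathcal M_b\bar Q+bc\,\mathcal I(-\bar Q_\lambda)&=w\Big[\dot\rho-\frac{\kappa^2\zeta_z^2}{2\rho}+\frac{(\zeta_z+c\rho)^2}{2\rho}\Big]\\
&=w\Big[\dot\rho+c\zeta_z+\frac\rho2(c^2+\zeta_z^2)\Big]\ \ge\ 0.
\end{aligned} \tag{11}$$
The last step uses (9) and $\zeta_z\ge\tilde c$.

### A.6 Comparison

Let $\omega=\max_{x\in[0,1]}[x-C_{\rho(t_0)}(x,x)]$, and fix $\delta\in(0,1)$. Let $\mathcal K$ be the compact set on which $t\in[t_0,1]$ and both $\lambda$ and $F(t,z)$ lie in $[\delta/2,1-\delta/2]$. Neither $L$ nor $\bar Q$ depends on $\epsilon$. We may therefore choose $\epsilon\le\delta/2$ such that $L\epsilon\max_{\mathcal K}\bar Q_{\lambda\lambda}<\delta/2$. We claim that
$$Q\le\bar Q+\omega+2\delta\qquad\text{on }[t_0,1]\times\mathbb R\times[0,1]. \tag{12}$$

Since $0\le q\le1$, we have $Q\le(1-\lambda)F+\epsilon$. Taking $\alpha=F$ in the definition of $B$ gives $Q-\bar Q\le\omega+\epsilon$ at time $t_0$. Taking $\alpha\in\{0,1\}$ gives, at all times,
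$$Q-\bar Q\le\min\{\lambda,\,1-\lambda,\,F,\,1-F\}+\epsilon.$$

Suppose that (12) fails. For small $\tau>0$, the function
$$\Psi=Q-\bar Q-\delta t-\tau/(1-t)$$
then exceeds $\omega+\delta$ somewhere. By the preceding bounds, it attains its maximum at a point $P\in\mathcal K$ with $t_0<t<1$. At $P$, we have $Q_\lambda=\bar Q_\lambda$ and $Q_{\lambda\lambda}\le\bar Q_{\lambda\lambda}$.

Freeze $b$ at the value that (10) assigns to $P$. By (8),
$$\mathcal M_b\Psi\le L\epsilon Q_{\lambda\lambda}-bc\,\mathcal I(-Q_\lambda)-\mathcal M_b\bar Q-\delta$$
in distributions. The right side is continuous, and by (11) it is less than $-\delta/2$ at $P$.

Subtract $|\cdot-P|^4$ from $\Psi$ to make the maximum strict, and then mollify. Because $\mathcal M_b$ has constant coefficients, we obtain a smooth function with an interior local maximum near $P$ at which $\mathcal M_b$ is negative. But $\mathcal M_b=\partial_t-\frac12(\partial_z+b\partial_\lambda)^2$ is nonnegative at any interior maximum. This contradiction proves (12).

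### A.7 Passage to the Limit

Let $S$ be Borel, with $\alpha=\mathrm P(Y_1\in S)\in(0,1)$. Choose $\lambda=\partial_\alpha C_{\rho(1)}(\alpha,F(1,z))$, so that $\alpha$ is the maximizer defining $\bar Q(1,z,\lambda)$. Since $q\le\lambda+(q-\lambda)_+$, inequality (12) gives
$$\mathrm P(Y_1\in S,\ Z_1\le z)\le\lambda\alpha+Q(1,z,\lambda)\le C_{\rho(1)}\big(\alpha,F(1,z)\big)+\omega+2\delta.$$
The final bound is trivial when $\alpha\in\{0,1\}$.

Now let $t_0,\delta\to0$. Then $\rho(t_0)\to1$, so $\omega\to0$, and $\rho(1)\to\rho_*$. The laws of $(U,V,Y_1)$ and $(U,V,Z_1)$ do not depend on these parameters. Hence the joint laws are tight, and every subsequential limit has these same two marginals.

By the portmanteau theorem, such a limit satisfies (2) on the open sets $S\times(-\infty,z)$ with $S$ open. The law of $Z$ has no atoms, and the law of $Y$ is outer regular. Therefore (2) holds for all Borel $S$. ∎

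## Appendix B: Proof of Theorem 1

**Part 1.** Rescale each outcome so that $s_a=R_a$ and $\sigma_a^2=1-R_a^2$. Work conditionally on $X_m=x$. Put $U_a=f_a(\mathbf X)$, $\mathbf U=(U_a)_a$ and $v_j=\sum_{a\le j}R_a^2$.

We construct, by induction on $j$, noises $N_a\sim\mathcal N(0,v_j-R_a^2)$ for $a\le j$. Each will be independent of $\mathbf U$, and the sums $T_a=U_a+N_a$ will be mutually independent. For $j=0$, take $N_0=0$.

At stage $j$, each $T_a$ is $\sqrt{v_j}$-regular. Apply Theorem 2 to
$$U=(T_0,\dots,T_j)/R_{j+1},\qquad V=U_{j+1}/\sqrt{v_j}.$$
The two regularity constants have product one. Draw $(G,\tilde G)$ from its conditional law given $(U,V)$, using fresh randomness. Each of $G$ and $\tilde G$ is then independent of all earlier variables. Replace $N_a$ by $N_a+R_{j+1}G_a$ for $a\le j$, and set $N_{j+1}=\sqrt{v_j}\,\tilde G$.

The new noises have the required variances. The first $j+1$ sums remain mutually independent, and Theorem 2 makes the last sum independent of their vector. This completes the induction.

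Finally, add independent $\mathcal N(0,1-v_{K-1})$ noise to each $T_a$, and call the result $Y^a$. We obtain a law $\Lambda_x$ of $(\mathbf U,Y^0,\dots,Y^{K-1})$ under which the outcomes are independent and $Y^a\mid\mathbf U\sim\mathcal N(U_a,\sigma_a^2)$.

The pairs $(x,\Lambda)$ with these properties form a Borel set. By the Jankov–von Neumann selection theorem, we can choose $\Lambda_x$ measurably outside a null set. Draw $\mathbf X$, and then draw the outcomes from $\Lambda_{X_m}$ conditionally on $\mathbf U=(f_a(\mathbf X))_a$. This model is compatible, and its outcomes are independent given $X_m$. If $X_m$ is silent, their product law does not depend on $X_m$.

**Part 2.** Let $X_1$ be a categorical feature, uniform on the sign vectors $x\in\{-1,1\}^K$. Let $X_2$ be an independent standard normal variable. On $\{X_1=x\}$, put $f_a=R_ax_aX_2$ and $\sigma_a^2=1-R_a^2$. Then Assumption 1 holds for $m=1$, and $X_1$ is silent.

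Suppose that $X_1$ is not a joint modifier in some compatible model. The outcomes then have a common correlation matrix $\Sigma$ at all levels $x$. The law of total variance gives
$$\sum_{a,b}R_aR_b\,x_ax_b\,\Sigma_{ab}=\operatorname{Var}\Big[\sum_aR_ax_aY^a\ \Big|\ X_1=x\Big]\ge\Big(\sum_aR_a^2\Big)^2.$$
Averaging over $x$ turns the left side into $\sum_aR_a^2$. This contradicts $\sum_aR_a^2>1$.

**Part 3.** Conditionally on $X_m=x$, apply Theorem 2 to $U=f_0(\mathbf X)/\sigma_0$ and $V=f_1(\mathbf X)/\sigma_1$. The two formulas for $\rho_*$ agree. Lower half-lines $S$ give the upper copula bound. Their complements give the lower bound, because $v-C_\rho(1-u,v)=C_{-\rho}(u,v)$. Assemble the model as in part 1.

In Example 1, copula bounds with parameter $\rho$ would give $|\operatorname{Cov}[Y^0,Y^1\mid X_1]|\le\rho$, by Hoeffding's covariance identity. Inequality (1) then forces $\rho\ge\rho_*$. ∎

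## Appendix C: Proofs of Theorem 3 and Proposition 1

**Theorem 3.** Define
$$p(y_0,y_1\mid\mathbf x)=p_0(y_0\mid\mathbf x)\,p_1(y_1\mid\mathbf x)-\operatorname{Cov}\big[p_0(y_0\mid\mathbf X),\,p_1(y_1\mid\mathbf X)\ \big|\ X_m=x_m\big].$$
The covariance integrates to zero in either outcome, so $p$ has marginals $p_0$ and $p_1$. Averaging $p$ given $X_m$ yields a product density.

It remains to check that $p\ge0$. Fix $x_m,y_0,y_1$, and let $l_a$ be the infimum of $p_a(y_a\mid\cdot)$ over the other features. By (3), this function takes values in $[l_a,\Gamma_al_a]$, so its standard deviation is at most $(\Gamma_a-1)l_a/2$. As in Grüss's inequality, the covariance is therefore at most
$$\tfrac14(\Gamma_0-1)(\Gamma_1-1)\,l_0l_1\le l_0l_1\le p_0p_1.$$

For sharpness, put $\theta_a=(\Gamma_a-1)/(\Gamma_a+1)$. The condition $(\Gamma_0-1)(\Gamma_1-1)>4$ is equivalent to $\theta_0+\theta_1>1$. Take independent uniform signs $X_1,X_2$ and outcomes in $\{-1,1\}$ with
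$$\mathbb E[Y^0\mid\mathbf X]=\theta_0X_2,\qquad\mathbb E[Y^1\mid\mathbf X]=\theta_1X_1X_2.$$
Then (3) holds and $X_1$ is silent. Apply the inequality $uv\ge u+v-1$ to the signs $X_2Y^0$ and $X_1X_2Y^1$. Every compatible model then satisfies $x\,\mathbb E[Y^0Y^1\mid X_1=x]\ge\theta_0+\theta_1-1>0$ for $x=\pm1$. Hence $X_1$ is certified. ∎

**Proposition 1.** Put $B_a=b_a(Y^a)$. By ignorability,
$$\mathbb E[T\mid g=\pm1]=\mathbb E[h(\mathbf X)(B_0\pm B_1)\mid g=\pm1]\le\mathbb E\big[\,|B_0\pm B_1|\ \big|\ g=\pm1\big].$$
If $X_m$ is not a joint modifier, the conditioning on the right can be dropped. Since $|B_0+B_1|+|B_0-B_1|\le2$, we obtain $S_m\le2$.

We have $|T|\le1/\eta$. Hoeffding's inequality, applied conditionally on the group labels, gives the level. The law of large numbers gives the limit of the power.

In both examples, take $g=X_1$, $h=\operatorname{sign}(X_2)$ and $b_0=b_1=\operatorname{sign}$. In Example 1,
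$$S_1=\frac4\pi\,(\arcsin R_0+\arcsin R_1),$$
which exceeds $2$ exactly when $R_0^2+R_1^2>1$. In the example of Theorem 3, $S_1=2(\theta_0+\theta_1)>2$. ∎
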